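# On Joint Cross-Validation in Single-Index Coefficient Regression Models With Kinks and Jumps

Claude

*Autonomous unpublished manuscript*

We study the joint choice of index parameter and bandwidth by cross-validation in the single-index coefficient regression model. Xia and Li separated the criterion into an index part and a bandwidth part, assuming twice-differentiable coefficients and a shrinking search region. We obtain a separation whose remainder is o(1) at the scale of the estimator, and we allow the coefficients to have kinks or jumps. The data are strongly mixing with all moments, and we impose regularity and identification conditions on the design and use a smooth, positive definite kernel. The estimator is a global minimization followed by a second minimization with re-centered trimming. It is asymptotically normal at rate $n^{-1/2}$ when the coefficients are Lipschitz with an $L^2$-Hölder derivative, and at rate $n^{-3/4}$ when they have finitely many jumps that identify the index. The bandwidth is asymptotically optimal in both cases, and the procedure need not be told which case holds.

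KEY WORDS: Bandwidth selection; Degenerate U-statistic; Kernel smoothing; Strongly mixing; Threshold variable; Varying-coefficient model.

## 1. INTRODUCTION

Xia and Li (1999) introduced the model

$$y_t=X_t^T\Phi(g(\theta_0,Z_t))+\varepsilon_t,\qquad E(\varepsilon_t\mid Z_t,X_t)=0, \tag{1}$$

where $\Phi$ is an unknown vector of coefficient functions and $g$ is known up to $\theta_0\in\mathbb R^k$. For a time series, estimating $\theta_0$ amounts to choosing the threshold variable. Following Härdle, Hall, and Ichimura (1993), they minimized a leave-one-out criterion over $\theta$ and the bandwidth $h$. Their main theorem writes this criterion as a function of $\theta$, plus a function of $h$, plus a remainder bounded by a positive power of $n$. It assumes that $\Phi$ is twice differentiable, that $h$ is of order $n^{-1/5}$, and that $\theta$ is already within $o(n^{-3/10})$ of $\theta_0$.

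Later work relaxed the restrictions on the search. For independent data and a single link function, Delecroix, Hristache, and Patilea (2006) optimized jointly over wider ranges, with trimming based on a preliminary estimate. Kuchibhotla and Patra (2020) allowed a data-dependent penalty for smoothing splines. For the coefficient model with a linear index (Fan, Yao, and Cai 2003), Lu, Tjøstheim, and Yao (2007) proved root-$n$ normality under $\beta$-mixing without localizing the estimator in advance. All of these results concern smooth functions, so they exclude the abrupt threshold models that motivate (1).

Jumps have been treated in other settings. Van Es (1992) and Wu and Chu (1993) analyzed cross-validation for discontinuous curves when there is no index to estimate. With parametric regimes, least squares locates a threshold at rate $n^{-1}$ (Chan 1993; Yu and Fan 2021), and the smoothed estimator of Seo and Linton (2007) is asymptotically normal at a slower rate. Saidi and Kuchibhotla (2026) allowed a discontinuous link in a generalized single-index model and obtained pointwise results at almost every point. We know of no limit theory for the cross-validated index when the unknown functions jump.

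Under the conditions of Section 2, this article establishes the following.

1. The criterion approximates its risk uniformly over the whole parameter space and over bandwidths from $n^{-1+\eta}$ to $n^{-1/6}$.
2. After the trimming is re-centered, the criterion separates with remainder o(1) at the scale of the estimator. For continuous coefficients, one derivative and any positive amount of $L^2$-Hölder regularity give root-$n$ normality.
3. When the coefficients jump, the same procedure selects a bandwidth of order $n^{-1/2}$, and $n^{3/4}(\hat\theta-\theta_0)$ has an explicit normal limit. Observations far from every jump contribute to the limiting variance through a degenerate U-statistic.

We also show that without re-centering, the estimator can have exact rate $n^{-2/5}$ even for smooth coefficients. Section 2 gives the method and the results, Section 3 applies them to a threshold autoregression, and the Appendix contains the proofs.

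## 2. METHOD OF ESTIMATION AND MAIN RESULTS

Put $\xi_t=(Z_t,X_t,\varepsilon_t)$, $U_{\theta t}=g(\theta,Z_t)$, and $U_t=U_{\theta_0t}$. We drop $t$ for a generic observation. A prime on an observation denotes an independent copy, and $E'$ is expectation over that copy. The parameter space $\Theta$ is compact and convex, with $\theta_0$ in its interior.

We suppose that $X_t$ and $y_t$ vanish unless $Z_t$ lies in a compact set $\mathcal B$. For bounded $Z_t$ this is no restriction. Otherwise we multiply $X_t,y_t,\varepsilon_t$ by a smooth compactly supported function of $Z_t$, which preserves (1).

With $K_h=h^{-1}K(\cdot/h)$, the leave-one-out estimator is

$$\hat\Phi_{\theta t}(u)=\Big\{\sum_{s\ne t}K_h(U_{\theta s}-u)X_sX_s^T\Big\}^{-1}\sum_{s\ne t}K_h(U_{\theta s}-u)X_sy_s,$$

taken as zero if the matrix is singular. For a weight function $w$, let

$$\hat S_w(\theta,h)=\sum_{t=1}^n w(Z_t)\{y_t-X_t^T\hat\Phi_{\theta t}(U_{\theta t})\}^2 .$$

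Fix $0<\eta<1/2$ and set $\mathcal H_n=[n^{-1+\eta},n^{-1/6}]$. Fix an open set $\mathcal A\subset\mathcal B$ and a compactly supported function $\omega\ge0$ whose square root is Lipschitz. Write $w_\vartheta(z)=\omega(g(\vartheta,z))$ and $w_0=w_{\theta_0}$.

*Step 1.* Let $(\tilde\theta,\tilde h)$ minimize $\hat S_{1_{\mathcal A}}$ over $\Theta\times\mathcal H_n$.

*Step 2.* Let $(\hat\theta,\hat h)$ minimize $\hat S_{w_{\tilde\theta}}$ over $\{\theta\in\Theta:|\theta-\tilde\theta|\le1/\log n\}\times\mathcal H_n$.

Step 1 uses the criterion of Xia and Li. Trimming on a preliminary index, as in Step 2, is the device of Delecroix et al. (2006). Let $\dot g=\partial g(\theta_0,Z)/\partial\theta$. We assume the following.

**(C1)** $\{\xi_t\}$ is strictly stationary and strongly mixing, with $\alpha(l)=O(l^{-a})$ for every $a$.

**(C2)** $g$ and its $\theta$-derivatives up to order four are continuous on $\Theta\times\mathcal B$. Restricted to the event $Z_0,Z_l\in\mathcal B$, the pair $(U_{\theta0},U_{\theta l})$ has a density bounded uniformly in $\theta$ and $l\ge1$.

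**(C3)** There are finite measures $P_{\theta,u}$, carried by $\{Z\in\mathcal B,\ U_\theta=u\}$ and weakly continuous in $(\theta,u)$, such that $E[f(\xi);Z\in\mathcal B]=\int P_{\theta,u}[f]\,du$. Each moment of $1+|X|+|\varepsilon|$ under $P_{\theta,u}$ is bounded in $(\theta,u)$. With $P_u=P_{\theta_0,u}$, the functions

$$W(u)=P_u[XX^T],\quad B_i(u)=P_u[\dot g_iXX^T],\quad \Sigma(u)=P_u[\varepsilon^2XX^T],\quad P_u[\dot g_i\varepsilon^2XX^T]$$

are Lipschitz.

**(C4)** $P_{\theta,u}[\varepsilon^2XX^T]$ is uniformly positive definite over $\theta\in\Theta$, $u\in g(\theta,\mathcal A)$, and over $\theta=\theta_0$, $u\in\operatorname{supp}\omega$.

**(C5)** $\Phi$ is bounded, and one of the following holds.

- *Continuous case.* $\Phi$ is Lipschitz, and $\int|\dot\Phi(u+t)-\dot\Phi(u)|^2du\le C|t|^{2\gamma}$ for some $0<\gamma\le1$.
- *Jump case.* $\Phi(u)$ is a Lipschitz function plus a finite sum $\sum_jd_j1(u>u_j)$. In this case put $\gamma=1$.

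**(C6)** $K$ is a symmetric $C^4$ density supported in $[-1,1]$, and its Fourier transform $\hat K$ is nonnegative.

For the last condition, define the matrix $Q_w(u,d)$ by

$$e^TQ_w(u,d)e=\min_{\chi}P_u\big[w\{(e^T\dot g)X^Td-X^T\chi\}^2\big]$$

if $P_u[wXX^T]$ is nonsingular, and set $Q_w(u,d)=0$ otherwise. Let $V_w=\int Q_w(u,\dot\Phi(u))\,du$ in the continuous case and $V_w=\sum_jQ_w(u_j,d_j)$ in the jump case.

**(C7)** $V=V_{w_0}$ is positive definite. There is a continuous $w_*$, with $0\le w_*\le1_{\mathcal A}$, such that $V_{w_*}$ is positive definite and the following holds: for $\theta\ne\theta_0$, no function $\chi$ satisfies $X^T\Phi(U)=X^T\chi(U_\theta)$ almost surely on $\{w_*>0\}$.

The measure $P_{\theta,u}$ is the conditional law given $U_\theta=u$, multiplied by the density of $U_\theta$. The continuous case of (C5) includes twice continuously differentiable coefficients ($\gamma=1$) and piecewise smooth coefficients with kinks ($\gamma=1/2$). The self-convolution of any smooth symmetric density on $[-1/2,1/2]$ satisfies (C6). The errors may be heteroscedastic and serially correlated.

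Compared with Xia and Li, we ask less of $\Phi$ and of the mixing rate, and more of $K$ and $g$. We also need the continuity in (C3), the variance bound in (C4), and, because the search is global, the identification condition (C7).

For given $(\theta,h)$ define

$$A(u)=E[K_h(U_\theta-u)XX^T],\qquad \Psi(u)=A(u)^{-1}E[K_h(U_\theta-u)Xy],$$

$$r(\xi)=X^T\{\Phi(U)-\Psi(U_\theta)\},\qquad \ell(\xi,\xi')=X^TA(U_\theta)^{-1}X'\,K_h(U'_\theta-U_\theta)\{y'-X'^T\Psi(U_\theta)\}.$$

The risk, a sum of squared bias and variance, is

$$M_w(\theta,h)=nb_w^2+v_w/h,\qquad b_w^2=E[wr^2],\qquad v_w=hE[w(Z)\ell(\xi,\xi')^2].$$

Let $J(h)=M_{w_0}(\theta_0,h)$ and $J_*=\min_{\mathcal H_n}J$. Let $\psi(u,d)$ be the random $k$-vector with components

$$\psi_i(u,d)=X^T\{\dot g_iI-W(u)^{-1}B_i(u)\}d .$$

This is the usual profile least squares direction, and $P_u[\psi_iX]=0$. It reduces to the expression of Xia and Li when $\dot g$ and $X$ are conditionally independent given $U$.

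In the **continuous case**, put $s_n(h)=n^{1/2}$ and $V_*=V$. Let $\Omega$ be the long-run covariance matrix of $\omega(U_t)\psi_t\varepsilon_t$, where $\psi_t$ is $\psi(U_t,\dot\Phi(U_t))$ evaluated at $\xi_t$.

In the **jump case**, let $\bar K$ be the distribution function of $K$, and put

$$L=2K-K*K,\qquad R(x)=1(x>0)-\bar K(x),$$

$$\Lambda(x)=K(x)R(x)+\int K'(x-s)R(s)\{1(x>0)-\bar K(s)\}\,ds .$$

With $\|\cdot\|$ the $L^2(\mathbb R)$ norm, and sums taken over $u_j\in\operatorname{supp}\omega$, set

$$a_1=\|K\|^2\!\int\omega\operatorname{tr}(W^{-1}\Sigma)\,du,\qquad a_2=\|R\|^2\sum_j\omega(u_j)d_j^TW(u_j)d_j,\qquad h_0=\Big(\frac{a_1}{a_2n}\Big)^{1/2}.$$

Put $s_n(h)=(n/h)^{1/2}$, $V_*=L(0)V$, and $\Omega=\Omega_1+(a_2/a_1)\Omega_2$, where

$$\Omega_1=\sum_j\omega(u_j)^2P_{u_j}\big[\psi(u_j,d_j)\psi(u_j,d_j)^T\{\|L\|^2\varepsilon^2+\|\Lambda\|^2(X^Td_j)^2\}\big],$$

$$\Omega_2=\frac{\|L'\|^2}{2}\int\omega(u)^2\,(P_u\otimes P_u)\big[\{\varepsilon\varepsilon'X^TW(u)^{-1}X'\}^2(\dot g'-\dot g)(\dot g'-\dot g)^T\big]\,du .$$

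Finally, let $\rho_n=n^{-1/3-\gamma/20}$. Call $(w,\theta,h)$ *admissible* if $h\in\mathcal H_n$ and one of the following holds: $w=1_{\mathcal A}$ and $\theta\in\Theta$; or $w=w_\vartheta$ with $|\vartheta-\theta_0|\le\rho_n$ and $|\theta-\theta_0|\le2/\log n$.

**Theorem 1.** Assume (C1)–(C7).

(a) For some $c>0$, almost surely and uniformly over admissible triples,

$$\hat S_w(\theta,h)=\sum_tw(Z_t)\varepsilon_t^2+M_w(\theta,h)\{1+O(n^{-c})\}. \tag{2}$$

(b) Let $C_0>1$ and $\epsilon_n\to0$, and write $\delta=s_n(h)(\theta-\theta_0)$. Almost surely,

$$\hat S_{w_\vartheta}(\theta,h)=\hat S_{w_\vartheta}(\theta_0,h)+\delta^TV_*\delta-2\delta^T\zeta_n(h)+o(1+|\delta|^2), \tag{3}$$

uniformly over $|\vartheta-\theta_0|\le\rho_n$, $|\theta-\theta_0|\le\epsilon_nh$, and $h\in\mathcal H_n$ with $J(h)\le C_0J_*$. The vector $\zeta_n(h)$ depends on neither $\theta$ nor $\vartheta$, and it is uniformly $O(n^\epsilon)$ almost surely for every $\epsilon>0$.

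(c) There are vectors $\zeta_n\to_DN(0,\Omega)$ such that, for every $c'>0$, we have $\zeta_n(h)=\zeta_n+o(1)$ almost surely, uniformly over $J(h)\le(1+n^{-c'})J_*$. In the continuous case, $\zeta_n(h)=\zeta_n=n^{-1/2}\sum_t\omega(U_t)\psi_t\varepsilon_t$.

In (3), the bandwidth part is the cross-validation score that would be used if $\theta_0$ were known. The next result shows that the estimator falls in the region where (3) holds, so this need not be assumed.

**Corollary 1.** Assume (C1)–(C7). Then $J(\hat h)/J_*=1+O(n^{-c})$ almost surely for some $c>0$. In the continuous case,

$$n^{1/2}(\hat\theta-\theta_0)\to_DN(0,\,V^{-1}\Omega V^{-1}).$$

In the jump case, $\hat h/h_0\to1$ almost surely and

$$n^{3/4}(\hat\theta-\theta_0)\to_DN\Big(0,\ \frac{(a_1/a_2)^{1/2}}{L(0)^2}\,V^{-1}\Omega V^{-1}\Big).$$

In both cases,

$$\min_{h\in\mathcal H_n}\hat S_{w_{\tilde\theta}}(\theta_0,h)-\hat S_{w_{\tilde\theta}}(\hat\theta,\hat h)=\zeta_n^TV_*^{-1}\zeta_n+o_p(1).$$

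In the jump case $\Omega_1$ is positive definite whenever $P_{u_j}[\varepsilon=0,X\ne0]=0$ for all $j$, and the rate $n^{-3/4}$ is then exact. Our last result explains why Step 2 is needed.

**Theorem 2.** Assume (C1)–(C7) in the continuous case, with $\gamma=1$, $\Phi\in C^2$, and $W\in C^1$. Let

$$\mathsf B=\Big(\int s^2K(s)\,ds\Big)\{\ddot\Phi/2+W^{-1}\dot W\dot\Phi\},\qquad \mu=E[1_{\mathcal A}(Z)\,\psi(U,\dot\Phi(U))\,X^T\mathsf B(U)].$$

If $\mu\ne0$, then almost surely $n^{2/5}|\tilde\theta-\theta_0|$ is eventually bounded away from zero and infinity.

The vector $\mu$ vanishes when the trimming depends on $U$ alone, but not in general. The proofs of Xia and Li treat all observations as lying in $\mathcal A$. Theorem 2 shows that their root-$n$ conclusion can fail when observations outside $\mathcal A$ enter the smoother.

## 3. AN APPLICATION TO THRESHOLD AUTOREGRESSION

*Example 1.* Consider

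$$y_t=\phi_0(U_t)+\phi_1(U_t)y_{t-2}+e_t,\qquad U_t=y_{t-1}+\theta_0y_{t-2},$$

with independent $N(0,\sigma^2)$ innovations. Let $(\phi_0,\phi_1)$ be as in the jump case of (C5), with $\sup|\phi_1|<1$. The series is geometrically ergodic (Chen and Tsay 1993), so its stationary version satisfies (C1).

Take $Z_t=(y_{t-1},y_{t-2})$. Let $\mathcal B$ be a closed disc and $\mathcal A$ a smaller concentric open disc. Use a smooth cutoff that is positive on the interior of $\mathcal B$, and let $\operatorname{supp}\omega$ lie in the interior of $g(\theta_0,\mathcal B)$.

Given $y_{t-2},y_{t-3},\ldots$, the index $U_{\theta t}$ is normal with variance $\sigma^2$. This gives (C2). It also represents $P_{\theta,u}$ as an average of normal densities evaluated at $u$, which gives (C3). Condition (C4) holds because $y_{t-2}$ varies along every chord $\{U_\theta=u\}$.

Suppose that $\phi_1$ jumps at a point $u_j$ with $\omega(u_j)>0$, and that the line $\{U=u_j\}$ meets $\mathcal A$. Take $w_*$ positive exactly on $\mathcal A$. Apart from the cutoff, $\dot gX^Td_j$ is quadratic in $y_{t-2}$ while $X^T\chi$ is linear, so $V$ and $V_{w_*}$ are positive. For $\theta\ne\theta_0$, the regression function is discontinuous along the chords $\{U_\theta=u\}$ that cross the threshold line, with at most one exception. By contrast, $X^T\chi(u)$ is continuous along each chord. Hence (C7) holds.

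Cross-validation therefore estimates the threshold variable at rate $n^{-3/4}$, with a normal limit. It uses no knowledge of the number, positions, or existence of the jumps.

## 4. CONCLUSION

The separation of index and bandwidth does not depend on smooth coefficients. With re-centered trimming and under (C1)–(C7), one procedure gives an asymptotically optimal bandwidth and an asymptotically normal index for smooth, kinked, and discontinuous coefficients. The rate $n^{-3/4}$ belongs to this estimator, and we do not claim that it is minimax. Jumps that identify only some directions of $\theta_0$ are excluded by (C7).

## APPENDIX: PROOFS

The positive constants $C,c$ may change from line to line. Put $\langle\xi\rangle=1+|X|+|\varepsilon|$.

Write $Y\prec a$ if, for all $\epsilon,l>0$, the probability that $|Y|>n^\epsilon a$ for some parameter value under consideration is $O(n^{-l})$. This implies a uniform almost sure bound $O(n^\epsilon a)$. It suffices to prove such a bound at each parameter value, with uniform constants. Indeed, on the event $\max_t\langle\xi_t\rangle\le n$, the sums below are Lipschitz in a bounded finite-dimensional parameter with constant $n^C$. Every bound is at least $n^{-C}$, so a grid of polynomial size suffices.

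Besides admissible weights, we allow the bounded signed weights $\bar w_\vartheta=(w_\vartheta-w_0)/\rho_n$. By (C3), (C4), and the Cauchy–Schwarz inequality, $A(U_\theta)\ge cI$ for large $n$ wherever a weight is nonzero. For admissible weights, (C4) and (C7) give $c\le v_w\le C$.

Given $\xi_1,\ldots,\xi_m$, join $i$ and $j$ if $Z_i,Z_j\in\mathcal B$ and $|U_{\theta i}-U_{\theta j}|\le Ch$. Let $\nu$ be the number of connected components, and put $\Xi=h^{\nu-1}$. Call a kernel $H$ *local* if

- $|H|\le C\,\Xi\prod_i\langle\xi_i\rangle^C$, and
- $H$ is a mixture, under a complex measure of total variation at most $n^C$, of products $\prod_if_i(\xi_i)$ with $|f_i|\le C\langle\xi_i\rangle^C$.

The second property holds for $x^iK^{(j)}(x)$, with $x=(U_\theta'-U_\theta)/h$ and $j\le3$, by Fourier inversion, as in Kim and Cox (1995). It is preserved under products and integration.

Let $\iota_{ij}=h+1(i\text{ is joined to }j)$. We use three elementary facts.

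- **(L1)** $\Xi\le\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}\iota_{ij}$, where $\mathcal T$ runs over the trees on $\{1,\ldots,m\}$.
- **(L2)** Deleting arguments does not decrease $\Xi$, provided the joining constant is enlarged.
- **(L3)** Integrating out one argument of a local kernel of order $m\ge2$ gives $h$ times a local kernel. This is because that argument is either isolated or confined to intervals of total length $O(h)$.

Adding an argument increases $\nu$ by at most one. Hence (L3) shows that the canonical part $\pi H=\prod_i(I-E_i)H$ of a local kernel is local, where $E_i$ integrates out $\xi_i$. Sums over distinct time indices are written $\sum_{\ne}$.

### Lemma A.1

(a) If $|f|\le C\langle\xi\rangle^C$, then $\sum_t\{f(\xi_t)-Ef\}\prec(nEf^2)^{1/2}+1$.

(b) If $H$ is local and canonical of order $m$, then $\sum_{\ne}H\prec h^{-1/2}(nh)^{m/2}$.

(c) Let $\theta=\theta_0$ and $h\asymp n^{-1/2}$. Let $f$ be as in (a), and zero unless $Z\in\mathcal B$ and $U$ is within $Ch$ of some $u_j$. Let $H$ be symmetric, local, and canonical of order two. If $Ef^2/h\to\sigma_1^2$ and $2EH^2/h\to\sigma_2^2$, then

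$$(nh)^{-1/2}\sum_t\{f(\xi_t)-Ef\}+h^{1/2}(nh)^{-1}\sum_{\ne}H\ \to_D\ N(0,\sigma_1^2+\sigma_2^2).$$

*Proof.* Expand a moment of fixed order. In each term, split the occurrences of time indices into clusters by cutting at gaps longer than $n^\epsilon$.

Davydov's inequality states that $|\operatorname{cov}(Y,Y')|\le8\alpha^{1/2}\|Y\|_4\|Y'\|_4$ (Hall and Heyde 1980, cor. A.2). Together with the mixture representation, it lets us treat the clusters as independent, with an error smaller than any power of $n$. A cluster with a single occurrence then makes the term vanish.

There are $O(n^{p+C\epsilon})$ configurations with $p$ clusters. The factors $\langle\xi\rangle^C$ can be truncated at $n^\epsilon$. We suppress the resulting factors $n^{C\epsilon}$, since $\epsilon$ is arbitrary for each moment order.

For (a), Hölder's inequality bounds each cluster's expectation by $Ef^2$, up to a negligible error. An even moment of order $N$ is thus at most $\sum_{p\le N/2}(nEf^2+1)^p$. Markov's inequality finishes the proof.

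For (b), connect clusters that meet the same factor $H$. Different components are independent. A component with $N$ factors and $p$ clusters has $p\le Nm/2$. Apply (L1), select a spanning tree of the clusters, and integrate out its leaves in turn. Each leaf gives a factor $O(h)$, so the expectation is $O(h^{p-1})$. The component therefore contributes at most $h^{-1}(nh)^p$, which is at most $\{h^{-1/2}(nh)^{m/2}\}^N$ when $N\ge2$.

If $N=1$, every cluster contains two distinct times. Using (L2), keep two times from one cluster and one time from each other cluster. These $p+1$ indices have a bounded joint density by (C2) and (C3), so the expectation is $O(h^p)$. The contribution $(nh)^p$ again satisfies the required bound.

For (c), consider a component with $N_1$ linear factors, $N_2$ quadratic factors, and $p\le N_1/2+N_2$ clusters. If $N_1\ge1$, root the tree at a linear factor. Its support and centering give one more factor $h$, and the normalized contribution is at most

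$$(nh)^{p-N_1/2-N_2}h^{N_2/2}.$$

If $N_1=0$, the contribution is at most $(nh)^{p-N_2}h^{N_2/2-1}$, with a further factor $h$ when $N_2=1$.

These bounds are polynomially small unless $(N_1,N_2,p)$ is $(2,0,1)$ or $(0,2,2)$. In those two cases, a cluster made of two distinct times gives another factor $h$ by (C2). Only exact pairings of factors remain, and they give the moments of the stated normal law. ∎

For a local kernel of order $m$, (L3) and Lemma A.1(b) bound the terms in the Hoeffding decomposition of $\sum_{\ne}H$:

$$\text{order }j\ge1:\ \prec h^{-1/2}(nh)^{m-j/2};\qquad\text{constant}:\ O(h^{-1}(nh)^m). \tag{A.1}$$

Let $\mathcal D$ be the identity or a product of at most three of the operators $h\,\partial/\partial\theta_i$ and $h\,\partial/\partial h$. Put $S_w=\hat S_w-\sum_tw\varepsilon_t^2$. Let $\xi^\circ$ be a further independent copy, and define

$$\lambda(\xi)=w(r^2+2\varepsilon r)-2E^\circ[w^\circ r^\circ\ell(\xi^\circ,\xi)],$$

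$$q(\xi,\xi')=-2w(\varepsilon+r)\ell(\xi,\xi')+E^\circ[w^\circ\ell(\xi^\circ,\xi)\ell(\xi^\circ,\xi')].$$

### Lemma A.2

We have

$$\mathcal D(S_w-M_w)=\sum_t\{\mathcal D\lambda(\xi_t)-E\mathcal D\lambda\}+n^{-1}\sum_{\ne}\pi\mathcal Dq+\mathcal R. \tag{A.2}$$

The second term is $\prec h^{-1/2}$, and

$$\mathcal R\prec1+(nh^2)^{-1}+h^{-1}\max_{\mathcal D'}E|w\mathcal D'r|,$$

where $\mathcal D'$ runs over the operators of order at most that of $\mathcal D$.

*Proof.* Write $A_t=A(U_{\theta t})$ and

$$\Delta_t=\frac1{n-1}\sum_{s\ne t}K_h(U_{\theta s}-U_{\theta t})X_sX_s^T-A_t,$$

$$G_t=\frac1{n-1}\sum_{s\ne t}K_h(U_{\theta s}-U_{\theta t})X_s\{y_s-X_s^T\Psi(U_{\theta t})\}.$$

The $t$th residual is $\varepsilon_t+r_t-X_t^T(A_t+\Delta_t)^{-1}G_t$.

Applying $\mathcal D$ to the kernel factor preserves its support and its order $h^{-1}$. Hence $\mathcal DA_t^{-1}$ and $\mathcal D\Psi(U_{\theta t})$ are bounded, and $h\mathcal D\ell$ and $h\mathcal Dq$ are local. Treating $g(\theta,Z_t)$ and its derivatives as parameters in Lemma A.1(a) gives $\mathcal D\Delta_t,\mathcal DG_t\prec(nh)^{-1/2}$, uniformly in $t$.

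Let $D_m=X_t^T(-A_t^{-1}\Delta_t)^{m-1}A_t^{-1}G_t$. Expanding the inverse shows that the squared residual minus $\varepsilon_t^2$ is

$$r^2+2\varepsilon r-2(\varepsilon+r)D_1+D_1^2-2rD_2-2\varepsilon D_2-2(\varepsilon+r)D_3+2D_1D_2,$$

up to an error which, with its derivatives, is $\prec(nh)^{-2}$. The errors sum to $\prec(nh^2)^{-1}$. By Lemma A.1(a), the terms $rD_2$ contribute $\prec1+h^{-1}\max E|w\mathcal D'r|$.

After differentiation, each remaining term containing a $D_m$ is a finite sum of expressions

$$\sum_tf(\xi_t)\prod_{i=1}^m\frac1{(n-1)h}\sum_{s\ne t}H_i(\xi_t,\xi_s).$$

Here $H_i$ is local, is centered in its second argument, and depends on its first argument only through $(Z_t,X_t)$.

Partition the $m$ inner indices according to coincidences. Suppose there are $m'$ blocks, of which $m_1$ are singletons, so that $2m'-m_1\le m$. The resulting kernel is local of order $m'+1$ and is centered in $m_1$ arguments. By (A.1), its components of order $j\ge\max(m_1,1)$ contribute

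$$\prec h^{-1/2}(nh)^{m'+1-m-j/2}. \tag{A.3}$$

For $m=3$, (A.3) is at most $(nh^2)^{-1/2}$. A constant term occurs only for $m'=1$, and it is $O((nh^2)^{-1})$.

For $\varepsilon D_2$, the kernel is also centered in $\xi_t$. Thus $j\ge m_1+1$, and (A.3) is again at most $(nh^2)^{-1/2}$.

For $D_1^2$, the diagonal has constant term $\mathcal D(v_w/h)+O(1)$, and the off-diagonal component of order two gives the second part of $q$. Every other component is $\prec(nh^2)^{-1/2}$.

Finally, the Hoeffding decompositions of $r^2+2\varepsilon r$ and $-2(\varepsilon+r)D_1$ give $nb_w^2$, $\lambda$, and the first part of $q$. Replacing the normalizing factors by $n^{-1}$ costs $\prec1$. The bound on the second term of (A.2) is Lemma A.1(b). ∎

### Lemma A.3

For large $n$ and all admissible triples, $b_w^2\ge c|\theta-\theta_0|^2$ in the continuous case, and $b_w^2\ge c|\theta-\theta_0|$ in the jump case.

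*Proof.* We have

$$b_w^2\ge\int\min_\chi P_{\theta,u}\big[w\{X^T\Phi(U)-X^T\chi\}^2\big]\,du. \tag{A.4}$$

Because $\Psi$ is bounded, we may restrict $\chi$ to a fixed ball when convenient. Replace $1_{\mathcal A}$ by $w_*$.

Suppose that the claim fails along a sequence $\theta_n\to\theta$. Passing to a subsequence, the weights converge uniformly to $w=w_*$ or $w=w_0$.

If $\theta\ne\theta_0$, then $w=w_*$. For almost every $u$, the measure $P_{\theta,u}$ does not charge the sets $\{U=u_j\}$, so the restricted minimum converges by (C3). Fatou's lemma shows that the right side of (A.4) vanishes at $\theta$. This contradicts (C7).

If $\theta=\theta_0$, let $t_n=|\theta_n-\theta_0|$ and suppose that $(\theta_n-\theta_0)/t_n\to e$. Under $P_{\theta_n,u}$ we have $U=u-t_ne^T\dot g+o(t_n)$ uniformly.

In the continuous case, differentiability of $\Phi$ at almost every $u$ and Fatou's lemma give $\liminf t_n^{-2}b_w^2\ge e^TV_we>0$.

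In the jump case, substitute $u=u_j+t_nx$ and take $C\ge\sup_{\mathcal B}|\dot g|$. Sum over those $j$ for which $P_{u_j}[wXX^T]$ is nonsingular. We obtain

$$\liminf t_n^{-1}b_w^2\ge\sum_j\int_{-C}^C\min_\chi P_{u_j}\big[w\{X^Td_j1(x>e^T\dot g)-X^T\chi\}^2\big]dx\ge\frac{e^TV_we}{2C}>0 .$$

The second inequality is Jensen's, since the indicator has average $(C-e^T\dot g)/(2C)$. Both cases give a contradiction. ∎

From now on, write $\theta=\theta_0+h\tau$ with $\tau$ bounded, and let $\nabla$ denote differentiation in $\tau$. Put

$$\beta=\Phi(U)-\Psi(U_\theta),\qquad \varrho(u)=h+\sum_j1(|u-u_j|\le Ch).$$

Let $N_h=nh^2$ in the continuous case, where the sum in $\varrho$ is empty, and $N_h=nh$ in the jump case.

### Lemma A.4

(a) We have $|\mathcal D\beta|\le C\varrho(U)$, $n\mathcal Db_w^2=O(N_h)$, and $\mathcal Dv_w=O(1)$. If $h\ge cn^{-1/2}$, then $\mathcal R\prec1$ and $\mathcal D(S_w-M_w)\prec N_h^{1/2}+h^{-1/2}$.

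(b) In the continuous case, $b_w(\theta_0,h)\le Ch^{1+\gamma}$ for admissible weights. In the jump case, $J(h)=(a_1/h+a_2nh)\{1+O(h)\}$. In both cases, $M_{w_\vartheta}(\theta_0,h)=J(h)\{1+O(n^{-c})\}$ uniformly over $\mathcal H_n$.

(c) In the jump case, $b_{w_0}^2/h\to\Gamma(\tau)$ and $v_{w_0}\to a_1$ as $h\to0$. The convergence is uniform on bounded sets and holds also for the first two $\tau$-derivatives. Moreover, $\Gamma(\tau)>\Gamma(0)=a_2>0$ for $\tau\ne0$, and $\nabla^2\Gamma(0)=2L(0)V$.

*Proof.* (a) We have

$$\beta=A(U_\theta)^{-1}E'\big[K_h(U_\theta'-U_\theta)X'X'^T\{\Phi(U)-\Phi(U')\}\big].$$

The last factor is free of $(\theta,h)$, and it is $O(\varrho(U))$ on the support of the kernel. This proves the bound on $\mathcal D\beta$ and hence that on $\mathcal Db_w^2$. The bound on $\mathcal Dv_w$ follows because $h\mathcal D\ell$ is local.

It also follows that $E|w\mathcal Dr|=O(h)$ and, after enlarging $C$, that $|\mathcal D\lambda|\le C\langle\xi\rangle^C\varrho(U)$. Now apply Lemmas A.1(a) and A.2.

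(b) At $\theta_0$, the Lipschitz property of $W$ gives

$$\beta(u)=\int K(s)\{\Phi(u)-\Phi(u+hs)\}\,ds+O(h\varrho(u)).$$

In the continuous case, the symmetry of $K$ and (C5) bound the $L^2$ norm of $\beta$ by $Ch^{1+\gamma}$. In the jump case, $\beta=\sum_jd_jR((u-u_j)/h)+O(h)$, so $b_{w_0}^2=a_2h+O(h^2)$.

For bounded $\tau$ we may write

$$v_w=hE\big[w\,K_h(U_\theta'-U_\theta)^2\{X^TA(U_\theta)^{-1}X'\}^2\varepsilon'^2\big]+v_w^\dagger. \tag{A.5}$$

Here $v_w^\dagger$ has $[X'^T\{\Phi(U')-\Psi(U_\theta)\}]^2$ in place of $\varepsilon'^2$, so $\mathcal Dv_w^\dagger=O(h)$. At $\theta_0$ this gives $v_{w_0}=a_1+O(h)$.

Since $\omega^{1/2}$ is Lipschitz, Minkowski's inequality gives $n^{1/2}|b_{w_\vartheta}-b_{w_0}|\le C\rho_nN_h^{1/2}$. This is $O(1)$ in the continuous case and $O(\rho_nJ^{1/2})$ in the jump case. Also $v_{w_\vartheta}-v_{w_0}=O(\rho_n)$ and $J\ge cn^{1/6}$. The last claim follows.

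(c) The limit of $v_{w_0}$ follows from (A.5) and (C3). For the bias, points farther than $Ch$ from all jumps contribute $O(h)$ to $b_{w_0}^2/h$.

Near $u_j$, disintegrate along $U_\theta=u_j+hx$. Let $\Pi$ be the orthogonal projection of $L^2(P_{u_j})$ onto the linear functions of $X$, and let $\|\cdot\|_j$ be the norm of that space. Put $F_x=X^Td_j1(x>\tau^T\dot g)$. Weak continuity and dominated convergence give

$$\Gamma(\tau)=\sum_j\omega(u_j)\int\Big\{\|(I-\Pi)F_x\|_j^2+\Big\|\Pi F_x-\int K(s)\Pi F_{x+s}\,ds\Big\|_j^2\Big\}dx .$$

In particular, $\Gamma(0)=a_2$, which is positive by (C7). The third derivatives are bounded by (a), so both limits hold uniformly together with two derivatives.

The $x$-derivative of $F_x$ has Fourier transform $T_s=X^Td_je^{-is\tau^T\dot g}$. The two terms in braces have compact support in $x$, so Parseval's identity applies. Use $\|\Pi T_s\|_j^2=\|X^Td_j\|_j^2-\|(I-\Pi)T_s\|_j^2$ and $1-(1-\hat K)^2=\hat L$ to obtain

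$$\Gamma(\tau)-\Gamma(0)=\frac1{2\pi}\int\frac{\hat L(s)}{s^2}\sum_j\omega(u_j)\|(I-\Pi)T_s\|_j^2\,ds. \tag{A.6}$$

By (C6), $\hat L=\hat K(2-\hat K)$ is nonnegative and integrable, with $\hat L(0)=1$. The sum in (A.6) is $O(s^2|\tau|^2)$, and it equals $s^2\tau^TV\tau\{1+o(1)\}$ as $s|\tau|\to0$. Hence (A.6) is positive for $\tau\ne0$. By dominated convergence, it equals $L(0)\tau^TV\tau+o(|\tau|^2)$ as $\tau\to0$. ∎

Let $\mathcal H_n^*=\{h\in\mathcal H_n:J(h)\le C_0J_*\}$. In the continuous case, Lemma A.4(b) gives $J_*\le Cn^{1/(3+2\gamma)}$. Hence, on $\mathcal H_n^*$,

$$nh^3\ge n^c,\qquad nh^2b_{w_0}^2(\theta_0,h)\le h^2J(h)\le n^{-c}.$$

In the jump case, $h\asymp n^{-1/2}$ on $\mathcal H_n^*$. In both cases, therefore,

$$h^{-1}\le CN_h,\qquad n^{1/3}\le N_h\le n^{2/3},\qquad n^{1/2}h\,b_{w_0}(\theta_0,h)\le n^{-c}. \tag{A.7}$$

### Lemma A.5

For $w=w_0$ and $\tau=0$, uniformly over $h\in\mathcal H_n^*$,

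$$\nabla M_w=O(n^{-c}N_h^{1/2}),\qquad \nabla^2M_w=2N_h\{V_*+o(1)\}.$$

*Proof.* Fix a direction $e$, and let $\partial=e^T\nabla$ at $\tau=0$. Until the end of the proof of Theorem 1, $\dot g$, $B$, and $\psi$ stand for $e^T\dot g$, $\sum_ie_iB_i$, and $e^T\psi$. Put $u=U$.

Since $\int K'=0$, we have

$$A=W(u)+O(h),\qquad \partial A=\int K'(s)\{B(u+hs)-\dot gW(u+hs)\}\,ds=O(h).$$

Differentiating the equation that defines $\Psi(U_\theta)$ gives

$$A\,\partial\Psi=\int K'(s)\{B(u+hs)-\dot gW(u+hs)\}\{\Phi(u+hs)-\Psi(u)\}\,ds .$$

With $\Phi^\sharp(u)=-\int K'(s)\Phi(u+hs)\,ds$, it follows that

$$\partial\Psi=(\dot gI-W^{-1}B)\Phi^\sharp+O(h\varrho),\qquad \partial r=-\psi(u,\Phi^\sharp)+O(h\varrho|X|),\qquad P_u[X\partial r]=O(h\varrho). \tag{A.8}$$

Because $w_0$ and $\beta$ are functions of $u$ alone,

$$n\,\partial b_{w_0}^2=2n\int\omega\,\beta^TP_u[X\partial r]\,du=O(n^{1/2}h\,b_{w_0}N_h^{1/2}).$$

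In (A.5), the derivative falls either on $A^{-1}$ or on $K^2$. The first contribution is $O(h)$ because $\partial A=O(h)$. The second is $O(h)$ because $\int(K^2)'=0$ and the functions in (C3) are Lipschitz. Hence $\partial v_{w_0}=O(h)$, and (A.7) gives the gradient bound.

In the jump case, the Hessian follows from Lemma A.4(c) and (A.7). In the continuous case, $\Phi^\sharp=h\int K(s)\dot\Phi(u+hs)\,ds$ differs from $h\dot\Phi$ by $O(h^{1+\gamma})$ in $L^2$. Therefore

$$\partial^2b_{w_0}^2=2E[w_0(\partial r)^2]+2E[w_0r\,\partial^2r]=2h^2e^TVe+O(h^{2+\gamma}).$$

Finally, $\partial^2v_{w_0}/h=O(h^{-1})=o(N_h)$. ∎

### Proof of Theorem 1

*Part (a).* By the Cauchy–Schwarz inequality,

$$|E^\circ[w^\circ r^\circ\ell(\xi^\circ,\xi)]|^2\le C\langle\xi\rangle^CE^\circ[w^\circ r^{\circ2}K_h(U_\theta-U_\theta^\circ)]. \tag{A.9}$$

The expectation of the right side is $O(b_w^2)$. Truncating $\langle\xi\rangle$ in the other terms of $\lambda$ gives $E\lambda^2\le n^\epsilon b_w^2+n^{-1}$ for large $n$. Lemmas A.1(a) and A.2 now yield

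$$S_w-M_w\prec n^{1/2}b_w+h^{-1/2}+(nh^2)^{-1}+b_w/h .$$

Since $M_w\ge nb_w^2+c/h$, the right side is at most $CM_w\{h^{1/2}+(nh)^{-1/2}\}$. This proves (2).

*Part (b).* Lemma A.4(a) and (A.7) give $\mathcal DS_w=O(N_h)$ almost surely for every weight, including $\bar w_\vartheta$. Replacing $w_\vartheta$ by $w_0$ thus changes the gradient and Hessian by $O(\rho_nN_h)=O(n^{-c}N_h^{1/2})$. Lemmas A.4(a) and A.5 then give

$$\nabla^2S_{w_\vartheta}=2N_h\{V_*+o(1)\}\quad\text{uniformly for }|\tau|\le\epsilon_n.$$

Since $\delta=N_h^{1/2}\tau$, Taylor's formula proves (3) with

$$\zeta_n(h)=-\tfrac12N_h^{-1/2}\nabla S_{w_0}\big|_{\tau=0}\prec1 .$$

We may alter $\zeta_n(h)$ by a uniform $o(1)$ without affecting (3). By (A.2) and Lemma A.5,

$$e^T\zeta_n(h)=-\tfrac12N_h^{-1/2}\Big[\sum_t\{\partial\lambda(\xi_t)-E\partial\lambda\}+n^{-1}\sum_{\ne}\pi\partial q\Big]+O(n^{-c})\quad\text{a.s.}, \tag{A.10}$$

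where

$$\partial\lambda=2w_0(\varepsilon+r)\partial r-2E^\circ[w_0^\circ\,\partial r^\circ\,\ell(\xi^\circ,\xi)]-2E^\circ[w_0^\circ r^\circ\,\partial\ell(\xi^\circ,\xi)]. \tag{A.11}$$

At $\tau=0$, the function $\ell(\xi^\circ,\xi)$ is linear in $X^\circ$ and otherwise depends on $\xi^\circ$ only through $U^\circ$. By (A.8), the middle term of (A.11) is $O(h\varrho(U)\langle\xi\rangle^C)$.

*Part (c), continuous case.* The argument of (A.9) shows that the last term of (A.11) has $L^2$ norm $O(b_{w_0})=O(h^{1+\gamma})$. With (A.8), this gives

$$\partial\lambda=-2h\,\omega(U)\psi(U,\dot\Phi(U))\varepsilon+O_{L^2}(h^{1+\gamma}).$$

By Lemmas A.1(a) and A.2, (A.10) differs from $n^{-1/2}\sum_t\omega(U_t)\psi_t\varepsilon_t$ by a term $\prec h^\gamma+(nh^3)^{-1/2}+n^{-c}$. This is polynomially small.

A stationary centered sequence with finite fourth moment and $\sum_l\alpha(l)^{1/2}<\infty$ satisfies the central limit theorem with its long-run variance (Hall and Heyde 1980, cor. 5.1). This completes the continuous case.

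*Part (c), jump case.* If $J(h)\le(1+n^{-c'})J_*$, Lemma A.4(b) gives $h/h_0=1+O(n^{-c})$. Lemma A.4(a) gives $h\,\partial_h\nabla(S_{w_0}-M_{w_0})\prec N_h^{1/2}$. Together with Lemma A.5, this shows that $\zeta_n(h)-\zeta_n(h_0)\to0$ uniformly. It remains to find the limit of $\zeta_n=\zeta_n(h_0)$.

Near $u_j$, write $U=u_j+hx$, $U^\circ=u_j+hs$, and $\psi_j=\psi(u_j,d_j)$. Up to errors $O(h\langle\xi\rangle^C)$,

$$r=X^Td_jR(x),\qquad \partial r=-\psi_jK(x),\qquad y-X^T\Psi(U^\circ)=\varepsilon+X^Td_j\{1(x>0)-\bar K(s)\}.$$

In $\partial\ell(\xi^\circ,\xi)$, the derivative can fall on $A^{-1}$, on $\Psi$, or on the kernel. We take the three contributions to the last term of (A.11) in turn.

The derivative of $A^{-1}$ contributes $O(h\langle\xi\rangle^C)$.

By (A.8), the derivative of $\Psi$ contributes, to leading order, a multiple of

$$P^\circ_{u_j}\big[(X^{\circ T}d_j)(X^{\circ T}W^{-1}X)\,X^T(\dot g^\circ I-W^{-1}B)d_j\big].$$

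This equals $(d_j^TBW^{-1}X)(X^Td_j)-(d_j^TX)(X^TW^{-1}Bd_j)=0$.

For the derivative of the kernel, use

$$P^\circ_{u_j}\big[(X^{\circ T}d_j)(X^{\circ T}W^{-1}X)(\dot g-\dot g^\circ)\big]=\psi_j .$$

Its contribution is

$$-2\omega(u_j)\psi_j\int R(s)K'(x-s)\big[\varepsilon+X^Td_j\{1(x>0)-\bar K(s)\}\big]ds .$$

Since $R*K'=K-K*K$, adding the first term of (A.11) gives $\partial\lambda=-2f+O(h\langle\xi\rangle^C)$, where

$$f=\sum_j\omega(u_j)\psi_j\{L(x_j)\varepsilon+\Lambda(x_j)X^Td_j\},\qquad x_j=(U-u_j)/h .$$

The centered sum of the error terms is $\prec1$ by Lemma A.1(a). The function $L$ is even and $\Lambda$ is odd, so (C3) gives $Ef^2/h\to e^T\Omega_1e$.

Next consider $\partial q$. Write $z=(U'-U)/h$. The errors in this paragraph vanish unless $|z|\le2$, and they are bounded by $C\varrho(U)\langle\xi\rangle^C\langle\xi'\rangle^C$. Up to such errors, the first part of $h\,\partial q$ is

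$$-2\omega(U)\varepsilon\varepsilon'X^TW^{-1}X'(\dot g'-\dot g)K'(z).$$

The second part is

$$\omega(U)\varepsilon\varepsilon'X^TW^{-1}\{(\dot g'W-B)-(\dot gW-B)\}W^{-1}X'\,(K*K)'(z).$$

The terms in $B$ cancel. Hence, up to the same errors,

$$-\tfrac12h\,\partial q=\tfrac12\omega(U)\varepsilon\varepsilon'X^TW^{-1}X'(\dot g'-\dot g)L'(z).$$

The errors have second moment $O(h^2)$. So do the changes caused by symmetrizing and by applying $\pi$. The symmetrized canonical part $H$ of $-\frac12h\,\partial q$ therefore satisfies $2EH^2/h\to e^T\Omega_2e$.

At $h=h_0$ we have $nh^2=a_1/a_2$, so (A.10) becomes

$$e^T\zeta_n=(nh)^{-1/2}\sum_t\{f(\xi_t)-Ef\}+(a_2/a_1)^{1/2}h^{1/2}(nh)^{-1}\sum_{\ne}H+o_p(1).$$

Lemma A.1(c) and the Cramér–Wold device give $\zeta_n\to_DN(0,\Omega)$. ∎

### Proof of Corollary 1

The inequalities below hold almost surely for large $n$. By (2) and Lemma A.4(a) and (b), $M_{1_{\mathcal A}}(\tilde\theta,\tilde h)$ is $O(n^{1/(3+2\gamma)})$ in the continuous case and $O(n^{1/2})$ in the jump case. Lemma A.3 gives, respectively,

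$$|\tilde\theta-\theta_0|=O(n^{-(1+\gamma)/(3+2\gamma)})\qquad\text{and}\qquad|\tilde\theta-\theta_0|=O(n^{-1/2}). \tag{A.12}$$

Both rates are $o(\rho_n)$. Thus the triples searched in Step 2 are admissible and include those with $\theta=\theta_0$.

Put $w=w_{\tilde\theta}$ and $\hat\tau=(\hat\theta-\theta_0)/\hat h$. By (2) and Lemma A.4(b),

$$M_w(\hat\theta,\hat h)\le\{1+o(1)\}J_*. \tag{A.13}$$

In the continuous case, (A.13) and Lemma A.3 give $1/\hat h\le CJ_*$ and $n|\hat\theta-\theta_0|^2\le CJ_*$. Hence $|\hat\tau|^2\le CJ_*^3/n\to0$. Lemma A.4(a) gives

$$b_w(\theta_0,\hat h)\le b_w(\hat\theta,\hat h)+C|\hat\theta-\theta_0|,$$

so $\hat h\in\mathcal H_n^*$ when $C_0$ is large enough.

In the jump case, the same results give $\hat h\ge cn^{-1/2}$ and $|\hat\theta-\theta_0|\le Cn^{-1/2}$. Thus $\hat\tau$ is bounded. By Lemma A.4(a) and (c), (A.13) now reads

$$a_1/\hat h+n\hat h\,\Gamma(\hat\tau)\le\{2+o(1)\}(a_1a_2n)^{1/2}.$$

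This forces $\hat\tau\to0$ and $\hat h/h_0\to1$.

In both cases the bound on $\hat\tau$ is deterministic, so (3) applies at $(\hat\theta,\hat h)$. Put $\hat\delta=s_n(\hat h)(\hat\theta-\theta_0)$. Comparing with $\delta=0$ gives $|\hat\delta|\le C\{1+|\zeta_n(\hat h)|\}$. Comparing with $\delta=V_*^{-1}\zeta_n(\hat h)$ then gives

$$\hat\delta=V_*^{-1}\zeta_n(\hat h)+o(1+|\zeta_n(\hat h)|). \tag{A.14}$$

It also follows that $\hat S_w(\theta_0,\hat h)-\hat S_w(\hat\theta,\hat h)=O(n^\epsilon)$ for every $\epsilon>0$. Hence $\hat h$ minimizes $\hat S_w(\theta_0,\cdot)$ to within $O(n^\epsilon)$. Since $J_*\ge cn^{1/6}$, (2) and Lemma A.4(b) give $J(\hat h)/J_*=1+O(n^{-c})$. Theorem 1(c) and (A.14) now yield both normal limits.

Finally, let $\check h$ minimize $\hat S_w(\theta_0,\cdot)$. By (2), it too satisfies $J(\check h)/J_*=1+O(n^{-c})$. Let $\check\theta$ correspond to $\delta=V_*^{-1}\zeta_n(\check h)$. Then

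$$\hat S_w(\theta_0,\check h)-\hat S_w(\check\theta,\check h)\le\hat S_w(\theta_0,\check h)-\hat S_w(\hat\theta,\hat h)\le\hat S_w(\theta_0,\hat h)-\hat S_w(\hat\theta,\hat h).$$

By (3) and Theorem 1(c), both outer expressions equal $\zeta_n^TV_*^{-1}\zeta_n+o_p(1)$. ∎

### Proof of Theorem 2

Take $w=1_{\mathcal A}$ and $h=\tilde h$. The upper bound is (A.12). The risk bound used there also gives $h\ge cn^{-1/5}$, so $\tilde\tau=(\tilde\theta-\theta_0)/h\to0$.

At $\tau=0$, a Taylor expansion gives $r=-h^2X^T\mathsf B(U)+o(h^2|X|)$. Equation (A.8) does not involve the weight, and it gives $\nabla r=-h\psi(U,\dot\Phi(U))+O(h^2|X|)$. By Lemma A.4(a), almost surely,

$$\nabla S_w\big|_{\tau=0}=2nh^3\mu+o(nh^3)+O(h^{-1}+n^{1/2+\epsilon}h)=2nh^3\{\mu+o(1)\}.$$

The same lemma bounds the Hessian by $Cnh^2$ for $|\tau|\le1$. The gradient vanishes at $\tilde\tau$, so $|\tilde\tau|\ge ch$. Therefore $|\tilde\theta-\theta_0|\ge ch^2\ge cn^{-2/5}$. ∎
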